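\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\pih}{\hat\pi}
\newcommand{\tO}{\widetilde O}
\newcommand{\dkl}{d_{\mathrm{KL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tvd}[2]{\norm{#1-#2}_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Ent}{Ent}

\title{Scaling, Adding, and Minimizing with a Restricted Gaussian Oracle}
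\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restricted Gaussian oracle (RGO) for a convex function $g$ on $\R^d$ samples from the density proportional to $\exp(-g(x)-\frac1{2\lam}\norm{x-v}^2)$. It is the standard sampling counterpart of a proximal oracle. Proximal oracles obey a calculus: an oracle for $g$ is also one for $\beta g$, and oracles for several functions can be combined by splitting. We ask what these rules cost when RGOs are the only access to the functions. Our algorithms assume neither smoothness nor Lipschitz continuity. They depend on a condition number $\kappa$ which is at most $\lam$ divided by the least eigenvalue of the target's covariance.
\begin{itemize}
\item For $\beta\ge1$, an RGO for $\beta g$ can be simulated to any constant relative Wasserstein accuracy with $\tO(\kappa\beta^2)$ calls to an RGO for $g$, independently of $d$. This is optimal up to logarithms when $\kappa\le d$.
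\item A proximal point of $g$ can be computed to distance $\delta\sqrt{\lam d}$ with $\tO(\kappa\delta^{-6})$ calls, again independently of $d$. For $L$-smooth $g$ the cost is $\tO((1+\lam L)\delta^{-4})$. Both rates are optimal up to logarithms in high dimension.
\item An RGO for a sum of $n$ terms that nearly share a minimizer can be simulated with $\tO(n^2\kappa d)$ calls at constant relative Wasserstein accuracy, and with $\tO(n^2\kappa d^2\eps^{-2})$ calls to total variation $\eps$. Here a power of $d$ is unavoidable, already for $n=2$.
\end{itemize}
The main tool is a bound on the bias of Gaussian smoothing for arbitrary convex potentials, proved by stochastic localization.
\end{abstract}

\section{Introduction}

Lee, Shen, and Tian \cite{LST21} proposed that a convex function should count as ``simple'' for sampling if it has a restricted Gaussian oracle, just as it counts as simple for optimization if it has a proximal oracle. The analogy has been productive. It gave sampling versions of the proximal point method \cite{LST21,CCSW22} and of the proximal gradient method \cite{LST21,LC26}.

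Proximal oracles are useful in large part because they can be manipulated. The most basic rule is so immediate that it is rarely stated: the proximal map of $\beta g$ with step $\lam$ is the proximal map of $g$ with step $\beta\lam$. For an RGO this identity fails. Multiplying $g$ by $\beta$ lowers the temperature, and no choice of step or center does so in general. The same difficulty affects a remark in \cite[Appendix A]{LST21} that a proximal oracle is usually the weaker of the two assumptions. For norms and indicators of convex sets, the proximal map is indeed a limit of rescaled RGO calls. For other functions it is the zero-temperature limit of an oracle that runs only at temperature one. This leads to the question we study.

\begin{center}
\emph{Given only RGOs for some convex functions, how many calls does it take\\ to obtain an RGO for a multiple, an RGO for their sum, or a proximal oracle?}
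\end{center}

When $e^{-g}$ is a probability density, an RGO for $g$ is an exact posterior sampler for Gaussian denoising under that prior. So the question also asks for the cost of tempering, multiplying, and maximizing logconcave models that are available only through denoising.

\subsection{Our results}

Throughout, convex functions are closed, may take the value $+\infty$, and have domains with nonempty interior.

\begin{definition}[Restricted Gaussian oracle, \cite{LST21}]
A \emph{query} $(\lam,v)$ to a convex function $G$ specifies the potential $V(x)=G(x)+\frac1{2\lam}\norm{x-v}^2$. An \emph{RGO} for $G$ answers with a fresh sample from $\pi\propto e^{-V}$. A \emph{proximal oracle} answers with the minimizer $x^*$ of $V$.
\end{definition}

The natural length scale of $\pi$ is $\sqrt{\lam d}$, and we measure distances relative to it. As our functions need not be smooth, we use the following notion of conditioning.

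\begin{definition}[Roundness]\label{def:round}
A convex function $V$ is \emph{$\sigma$-round} if some logconcave random vector $X_0$ has $\Cov(X_0)\succeq\sigma^2\id$ and $\E V(X_0)\le\min V+d$. For $\kappa\ge1$, a query $(\lam,v)$ has \emph{condition number at most $\kappa$} if its potential is $\sqrt{\lam/\kappa}$-round.
\end{definition}

One may always take $\kappa=\lam\norm{\Cov(\pi)^{-1}}_{\mathrm{op}}$. If $G$ is $L$-smooth, one may take the usual value $1+\lam L$ (Lemma~\ref{lem:round}). Our algorithms are given $\kappa$. They use no function values, gradients, minimizers, or warm starts.

\paragraph{Scaling.} Our first result lowers the temperature of an RGO at a cost that does not involve the dimension, even logarithmically.

\begin{theorem}\label{thm:scale}
Let $g$ be convex, $\beta\ge1$, and $\delta\in(0,1]$. Suppose a query $(\lam,v)$ to $\beta g$ has condition number at most $\kappa$, and let $\ell=\log(e\beta\kappa/\delta)$. Using $O(\kappa\beta^2\delta^{-6}\ell^2)$ calls to an RGO for $g$, one can sample from a distribution $\nu$ with $W_2(\nu,\pi)\le\delta\sqrt{\lam d}$. If $\beta$ is an integer, then $O(\kappa\beta^2\delta^{-4}\ell^2)$ calls suffice, and in addition $\tvd\nu\pi\le\delta^2d$.
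\end{theorem}

\paragraph{Minimizing.} One RGO call returns a point at root mean square distance at most $\sqrt{\lam d}$ from $x^*$. Cooling reduces this distance by any desired factor.

\begin{corollary}\label{cor:prox}
Let $\delta\in(0,1]$, and suppose a query $(\lam,v)$ to a convex function $g$ has condition number at most $\kappa$. Using $O(\kappa\delta^{-6}\log^2(e\kappa/\delta))$ calls to an RGO for $g$, one can compute $\hat x$ with $\E\norm{\hat x-x^*}^2\le\delta^2\lam d$. If $g$ is $L$-smooth and $\kappa=1+\lam L$, then $O(\kappa\delta^{-4}\log^2(e\kappa/\delta))$ calls suffice.
\end{corollary}

The factor $\kappa\beta^2$ in Theorem~\ref{thm:scale} and both rates in Corollary~\ref{cor:prox} are optimal up to the logarithms.

\begin{theorem}\label{thm:lower}
There are universal constants $\beta_0,\delta_0>0$ for which the following worst-case bounds hold. They apply to all randomized adaptive algorithms whose only access to $g$ is an RGO, called with arbitrary steps and centers.
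\begin{enumerate}
\item For $\beta\ge\beta_0$ and $3\le\kappa\le d$, the task of Theorem~\ref{thm:scale} requires $\Omega(\kappa\beta^2)$ calls, even with $\delta=1$.
\item For $\delta\le\delta_0$ and $2\le\kappa\le\delta^2d$, the task of Corollary~\ref{cor:prox} requires $\Omega(\kappa\delta^{-6})$ calls.
\item For $\delta\le\delta_0$ and $3\le\kappa=1+\lam L\le d$, the same task for $L$-smooth $g$ requires $\Omega(\kappa\delta^{-4})$ calls.
\end{enumerate}
\end{theorem}

\paragraph{Adding.} The composite sampler of \cite{LST21} handles one term with an RGO and one smooth term with a gradient oracle. We allow every term to be non-smooth. Given a query $(\lam,v)$ to $g_1+\dots+g_n$, write $h_i(x)=g_i(x)+\frac1{2n\lam}\norm{x-v}^2$. We say the terms \emph{nearly share a minimizer} if
\begin{equation}\label{eq:share}
\min\sum_{i}h_i\le\sum_{i}\min h_i+d.
\end{equation}
This relaxes the shared-minimizer normalization of \cite[Section 5.1]{LST21}. It holds, for example, if the $g_i$ are nonnegative and the potential of the query has minimum at most $d$.

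\begin{theorem}\label{thm:sum}
Let $g_1,\dots,g_n$ be convex. Suppose a query $(\lam,v)$ to their sum has condition number at most $\kappa$ and satisfies \eqref{eq:share}. Let $\delta\in(0,1]$ and $\ell=\log(en\kappa d/\delta)$. Using
\[O\left(n^2\kappa\left(\delta^{-4}\ell^2+d\,\delta^{-2}\ell\right)\right)\]
calls to RGOs for the $g_i$, one can sample from $\nu$ with $W_2(\nu,\pi)\le\delta\sqrt{\lam d}$ and $\tvd\nu\pi\le\delta^2d$. If every $g_i$ is symmetric about $v$, then $O(n^2\kappa\delta^{-4}\log^2(en\kappa/\delta))$ calls suffice.
\end{theorem}

Taking $\delta^2=\eps/d$ gives total variation $\eps$ with $\tO(n^2\kappa d^2\eps^{-2})$ calls. Unlike scaling, addition cannot be made dimension-free.

\begin{theorem}\label{thm:sumlower}
The task of Theorem~\ref{thm:sum} with $n=2$, $\kappa=12$, and $\delta=\frac1{30}$ requires $\Omega((d/\log d)^{1/3})$ calls, even when $g_1$ and $g_2$ are indicators of convex bodies.
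\end{theorem}

Table~\ref{tab} summarizes these bounds. Our samplers depend polynomially on the accuracy, and we do not claim that the powers of $\delta$ in Theorems~\ref{thm:scale} and~\ref{thm:sum} are optimal. We also leave open the right power of $d$ for sums, the regime $\kappa\gg d$, and the case $\beta<1$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Simulated oracle & Upper bound & Lower bound\\\hline
RGO for $\beta g$, constant $\delta$ & $\kappa\beta^2$ & $\kappa\beta^2$\\
Proximal oracle, convex $g$ & $\kappa\delta^{-6}$ & $\kappa\delta^{-6}$\\
Proximal oracle, $L$-smooth $g$ & $(1+\lam L)\delta^{-4}$ & $(1+\lam L)\delta^{-4}$\\
RGO for $g_1+g_2$, constant $\kappa$ and $\delta$ & $d$ & $d^{1/3}$\\\hline
\end{tabular}
\caption{RGO calls in high dimension, omitting logarithmic factors.}\label{tab}
\end{table}

\subsection{Previous work}

\paragraph{Restricted Gaussian oracles.} The alternating sampler of \cite{LST21} turns an RGO with a small step into one with a large step; see also \cite{CCSW22}. Composite samplers \cite{MFWB22,LST21,LC26} add to $g$ a second term which is smooth or Lipschitz and can be evaluated. For a smooth second term, Liu and Chewi \cite{LC26} reach high accuracy with $\tO(\kappa\sqrt d)$ calls, where $\kappa$ is the usual condition number. That bound depends on $d$ and $\eps$ much more mildly than Theorem~\ref{thm:sum}, but it does not apply when both terms are non-smooth and given only by RGOs. We know of no earlier bounds in that setting for general convex terms, and no earlier lower bounds for the tasks of Theorem~\ref{thm:lower}.

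\paragraph{Splitting and replication.} Our main Markov chain is not new. It is the split Gibbs sampler of \cite{VDC19,RJLW21}, and replicating a latent variable to lower the temperature goes back at least to \cite{DGR02}. Vono, Paulin, and Doucet \cite{VPD22} proved dimension-free contraction for this chain; see also \cite{YFLWC23}. The difficulty lies in the bias of its stationary distribution. For several terms, the bias bounds of \cite{VPD22} require Lipschitz or smooth potentials. Our contribution is a bound that requires neither.

\paragraph{Optimization from sampling.} Simulated annealing \cite{KV06} minimizes a function by sampling at decreasing temperatures, and so assumes the ability we wish to construct. The closest result to Corollary~\ref{cor:prox} is that of Pesme, Meanti, Arbel, and Mairal \cite{PMAM25}. They compute the proximal map of a logconcave prior from exact posterior \emph{means}, assuming a bounded third derivative. We use single posterior draws and assume no derivatives. Products and temperings of diffusion models are studied empirically in \cite{Du23}.

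\paragraph{Gaussian comparison.} Bizeul and Klartag \cite{BK25} used Eldan's stochastic localization \cite{Eld13} to show that an isotropic logconcave vector dominates a Gaussian on gauges, up to a factor polylogarithmic in $d$. Lemma~\ref{lem:compare} follows their argument. It avoids the dependence on $d$ by controlling most eigenvalues of the covariance instead of all of them, an idea used by Guan \cite{Gua24}, and by applying Letwin's third-moment bound \cite{Let26}. Related Gaussian comparisons appear in \cite{RH26}.

\subsection{Technical overview}

\paragraph{Upper bounds.} An RGO with step $\eta$ gives access to the smoothed potential $S_\eta h=-\log(e^{-h}*\Nor(0,\eta\id))$. Attaching $n$ RGOs to a common center samples from the potential $U_\eta=\sum_iS_\eta h_i$ with $\tO(n^2\lam/\eta)$ calls. We must show that $U_\eta$ is a good substitute for $V=\sum_ih_i$ at a step $\eta$ that does not shrink with $d$. At such a step, $U_\eta$ and $V$ can differ by order $d$ or more, so they cannot be compared at the same point.

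We instead shrink space by a factor $1-\eps$ toward a central point $m$. The identity
\[(1-\eps)x+\eps m+\sqrt t\,Z=(1-\eps)x+\eps(m+rZ),\qquad r=\sqrt t/\eps,\]
and convexity show that this absorbs Gaussian noise of variance $t$ at a cost of $O(\eps d)$, provided the potential is $O(d)$ on average at $m+rZ$. An inscribed ball certifies this only for $r\approx\sigma/\sqrt d$, and for an indicator the average is in fact infinite. We show that it holds for $r\approx\sigma$, up to logarithms, if the potential has already been smoothed at a finer scale. An induction over dyadic scales finishes the argument.

\paragraph{Lower bounds.} For Theorem~\ref{thm:lower} we hide a sign vector in a region where half of the coordinates are close to zero. A call with a large step almost never enters this region. A call with a small step can enter it, but learns little. Theorem~\ref{thm:sumlower} divides a chain of constraints between two oracles, as in the optimization lower bounds of \cite{AS15,WS16}.

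\subsection{Roadmap}

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:frame} analyzes the replicated sampler, and Section~\ref{sec:apps} derives our upper bounds from it. Section~\ref{sec:lower} proves the lower bounds. The smoothing estimate behind Section~\ref{sec:frame} is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_F$ for the Frobenius norm, $W_2$ for the $2$-Wasserstein distance, and $\Ent(\nu)=\int\nu\log\nu$. The letter $Z$ denotes an independent standard Gaussian vector. A function is $L$-smooth if its gradient is $L$-Lipschitz. The notation $\tO$ hides logarithms of the displayed parameters. For $t>0$, let
\[S_th(y)=-\log\E\exp\left(-h(y+\sqrt t\,Z)\right).\]
An RGO for $g$ is also an RGO for $g+\frac\alpha2\norm{\cdot-v}^2$ with $\alpha\ge0$, since the two quadratics can be merged.

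\subsection{Technical facts}

\begin{fact}[see \cite{BGL14} and \cite{LST21}, Section 2.2]\label{fact:slc}
If $\pi$ is $\alpha$-strongly logconcave with mode $x^*$, then $\Cov(\pi)\preceq\alpha^{-1}\id$ and $\E_\pi\norm{x-x^*}^2\le d/\alpha$. Moreover, for every $\nu$,
\[W_2^2(\nu,\pi)\le\tfrac2\alpha\dkl(\nu\|\pi)\le\tfrac1{\alpha^2}\E_\nu\norm{\nabla\log\tfrac{d\nu}{d\pi}}^2.\]
\end{fact}

\begin{fact}[\cite{FMW16}; \cite{LV07}, Section 5]\label{fact:lc}
If $\pi\propto e^{-V}$ is logconcave on $\R^d$, then $\E_\pi V\le\min V+d$. A logconcave real random variable with standard deviation $s$ has density at most $1/s$, and exceeds its mean with probability at least $1/e$.
\end{fact}

\begin{fact}[\cite{Let26}, Theorem 1.2 and the proof of Theorem 1.1]\label{fact:third}
If $Y$ is logconcave with mean zero and identity covariance, and $e$ is a unit vector, then $\norm{\E[\ip YeYY^\top]}_F^2\le8$.
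\end{fact}

With another universal constant, Fact~\ref{fact:third} also follows from the Kannan--Lov\'asz--Simonovits inequality \cite{BKL26}. The value of the constant is immaterial for our results.

\begin{fact}[\cite{BK25}, Proposition 3.2]\label{fact:mart}
Let $B_t$ be a Brownian motion in $\R^d$, and let $\Gamma_t$ be a bounded, continuous, adapted matrix process with $\Gamma_t\Gamma_t^\top\succeq a^2\id$. For every convex $F$ of polynomial growth, $\E F(\int_0^T\Gamma_t\,dB_t)\ge\E F(aB_T)$.
\end{fact}

\begin{fact}[\cite{DMM19}, Lemma 5]\label{fact:heat}
Let $\nu$ and $\pi$ have finite second moments, with $\Ent(\pi)$ finite, and let $\nu^+=\nu*\Nor(0,2a\id)$. Then $2a(\Ent(\nu^+)-\Ent(\pi))\le W_2^2(\nu,\pi)-W_2^2(\nu^+,\pi)$.
\end{fact}

We also need elementary properties of roundness and of smoothing.

\begin{lemma}\label{lem:round}
Let $V$ be strongly convex and $\pi\propto e^{-V}$. If $\Cov(\pi)\succeq\sigma^2\id$, or if $V$ is $\sigma^{-2}$-smooth, then $V$ is $\sigma$-round. If $V$ is $\sigma$-round and $\beta\ge1$, then $\beta V$ is $(\sigma/\beta)$-round.
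\end{lemma}
\begin{proof}
In the first case take $X_0\sim\pi$ and use Fact~\ref{fact:lc}. In the second take $X_0=x^*+\sigma Z$. For the last claim, convexity shows that $X_0'=x^*+(X_0-x^*)/\beta$ satisfies $\beta(V(X_0')-\min V)\le V(X_0)-\min V$.
\end{proof}

\begin{lemma}\label{lem:S}
Let $h\ge0$ be $\alpha$-strongly convex, and let $P_{t,y}$ be the output law of its RGO on query $(t,y)$.
\begin{enumerate}
\item $S_th\ge0$, $\nabla S_th(y)=\frac1t\E_{x\sim P_{t,y}}[y-x]$, and $\frac{\alpha}{1+\alpha t}\id\preceq\nabla^2S_th\preceq\frac1t\id$.
\item $S_{2t}h(y)\le\E\,S_th(y+\sqrt t\,Z)$.
\item $\limsup_{t\to0}\sup_\Omega(S_th-h)\le0$ for every compact $\Omega\subset\operatorname{int}\dom h$.
\item $W_2(P_{t,y},P_{t,y'})\le\norm{y-y'}/(1+\alpha t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating under the integral gives the gradient formula and $\nabla^2S_th(y)=t^{-1}\id-t^{-2}\Cov(P_{t,y})$. Since $P_{t,y}$ is $(\alpha+t^{-1})$-strongly logconcave, Fact~\ref{fact:slc} gives the first claim. The second is Jensen's inequality applied to $S_{2t}h=S_t(S_th)$. For the third, we have for every $r>0$
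\[S_th(y)\le\sup_{\norm{x-y}\le r}h(x)-\log\Pr[\sqrt t\norm Z\le r],\]
and $h$ is uniformly continuous near $\Omega$. The fourth claim is from the proof of \cite[Lemma 2]{LST21}: apply Fact~\ref{fact:slc} with $\nabla\log(dP_{t,y}/dP_{t,y'})=(y-y')/t$.
\end{proof}

\section{Replicated sampling framework}\label{sec:frame}

Fix a query $(\lam,v)$ to $g_1+\dots+g_n$ that has condition number at most $\kappa$ and satisfies \eqref{eq:share}. Each $h_i$ is $\alpha$-strongly convex, where $\alpha=1/(n\lam)$. Subtract constants so that $\min h_i=0$. With $V=\sum_ih_i$ and $\sigma^2=\lam/\kappa$, we then have
\begin{equation}\label{eq:standing}
V\ge0,\qquad\min V\le d,\qquad V\text{ is $\sigma$-round}.
\end{equation}
Let $U_t=\sum_iS_th_i$ and $\pih\propto e^{-U_\eta}$. Then $\pih$ is the $y$-marginal of the density proportional to
\[\exp\Big(-\sum_ih_i(x_i)-\frac1{2\eta}\sum_i\norm{x_i-y}^2\Big).\]
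Algorithm~\ref{alg} alternates between the two conditionals of this density, so $\pih$ is stationary for it.

\begin{algorithm}[ht]
\caption{$\texttt{ReplicaSample}(h_1,\dots,h_n,\eta,T)$}\label{alg}
\begin{algorithmic}[1]
\State Draw $y_0$ from the density $\propto e^{-h_1}$, by calling the RGO for $g_1$ on $(n\lam,v)$
\For{$k=1,\dots,T$}
\State For each $i$, draw $x_i$ by calling the RGO for $h_i$ on $(\eta,y_{k-1})$
\State Draw $y_k\sim\Nor(\frac1n\sum_ix_i,\frac\eta n\id)$
\EndFor
\State \Return $y_T$
\end{algorithmic}
\end{algorithm}

The bias of $\pih$ depends on how hard the terms pull against each other. For $w=(w_1,\dots,w_n)\in\R^{nd}$, let
\[\varphi(w)=-\log\int\exp\Big(-\sum_ih_i(x+w_i)\Big)dx.\]
This function is convex by Pr\'ekopa's theorem. It is bounded below by $-\log\int e^{-h_1}$.

\begin{definition}[Imbalance]
The terms have \emph{imbalance at most $\omega$} if $\varphi$ has a subgradient $\theta$ at $0$ with $\lam\norm\theta^2\le\omega d$.
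\end{definition}

For smooth terms, $\theta_i$ is the mean gradient $\E_\pi\nabla h_i$. The main result of this section is the following.

\begin{proposition}\label{prop:main}
Suppose the imbalance is at most $\omega$, and let $\delta\in(0,1]$. For a sufficiently small universal $c>0$, set
\begin{equation}\label{eq:eta}
\ell=\log\frac{en(\kappa+\omega)}\delta,\qquad\eta=\frac{c\lam}{\kappa\ell\delta^{-4}+\omega\delta^{-2}}.
\end{equation}
For some $T=O(n\lam\ell/\eta)$, the output law $\nu$ of Algorithm~\ref{alg} has $W_2(\nu,\pi)\le\delta\sqrt{\lam d}$ and $\tvd\nu\pi\le\delta^2d$. The number of RGO calls is $O(n^2(\kappa\ell^2\delta^{-4}+\omega\ell\delta^{-2}))$.
\end{proposition}

The proof rests on a structural estimate, which we prove in Appendix~\ref{app}.

\begin{proposition}[Smoothing is absorbed by shrinking]\label{prop:shrink}
There is a universal constant $C_0$ with the following property. Let $V$ be convex and satisfy \eqref{eq:standing}, and let $n\ge1$ be real. Let $(U_t)_{t>0}$ be nonnegative convex functions on $\R^d$ such that
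\begin{enumerate}
\item $U_t$ is $(n/t)$-smooth,
\item $U_{2t}(y)\le\E\,U_t(y+\sqrt t\,Z)$ for all $y$,
\item $\limsup_{t\to0}\sup_\Omega(U_t-V)\le0$ for every compact $\Omega\subset\operatorname{int}\dom V$.
\end{enumerate}
Suppose $\eta\le\sigma^2/e$ and $\eps:=C_0\sigma^{-1}\sqrt{\eta\log(n\sigma^2/\eta)}\le\frac12$. Then there are $m\in\R^d$ and $s\in[1-\eps,1]$ such that the map $D_s(x)=m+s(x-m)$ satisfies, for all $x\in\operatorname{int}\dom V$,
\[U_\eta(D_sx)\le V(x)+17\eps d,\qquad V(D_sx)\le V(x)+3\eps d.\]
\end{proposition}

\begin{lemma}[Bias]\label{lem:bias}
With $\eta$ as in \eqref{eq:eta}, we have $W_2(\pih,\pi)\le0.35\,\delta\sqrt{\lam d}$ and $\tvd\pih\pi\le\delta^2d/50$.
\end{lemma}
\begin{proof}
We first compare normalization constants. By Fubini's theorem and the subgradient inequality, with $Z$ standard Gaussian in $\R^{nd}$,
\begin{equation}\label{eq:Z}
\int e^{-U_\eta}=\E\,e^{-\varphi(\sqrt\eta Z)}\le e^{-\varphi(0)}\,\E\,e^{-\sqrt\eta\ip\theta Z}\le\exp\Big(\frac{\eta\omega d}{2\lam}\Big)\int e^{-V}.
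\end{equation}
By Lemma~\ref{lem:S}, the family $(U_t)$ satisfies the hypotheses of Proposition~\ref{prop:shrink}. We have $\eta\le c\delta^4\sigma^2/\ell$, and $t\log(n\sigma^2/t)$ is increasing for $t\le\sigma^2/e$. Therefore
\[\eps^2\le C_0^2\,\frac{c\delta^4}\ell\log\frac{n\ell}{c\delta^4}\le C_0^2\,c\left(5+\log\tfrac1c\right)\delta^4.\]
Also $\eta\omega/\lam\le c\delta^2$. For small $c$, it follows that $19\eps d+\frac{\eta\omega d}{2\lam}\le\Delta:=\delta^2d/100$.

Let $\rho$ be the image of $\pi$ under $D_s$. Its density at $D_sx$ is $s^{-d}\pi(x)$, and $s^{-d}\le e^{2\eps d}$. Proposition~\ref{prop:shrink} and \eqref{eq:Z} give, for $\pi$-almost every $x$,
\[\frac{d\rho}{d\pih}(D_sx)=s^{-d}e^{U_\eta(D_sx)-V(x)}\frac{\int e^{-U_\eta}}{\int e^{-V}}\le e^\Delta,\qquad\frac{d\rho}{d\pi}(D_sx)=s^{-d}e^{V(D_sx)-V(x)}\le e^\Delta.\]
So $\rho$ is within total variation $1-e^{-\Delta}\le\Delta$ of both $\pi$ and $\pih$, and its KL divergence to each is at most $\Delta$. The function $V$ is $\frac1\lam$-strongly convex. Since $\alpha\eta\le1$, Lemma~\ref{lem:S} shows that $U_\eta$ is $\frac1{2\lam}$-strongly convex. Fact~\ref{fact:slc} now gives $W_2(\pih,\pi)\le\sqrt{4\lam\Delta}+\sqrt{2\lam\Delta}\le0.35\,\delta\sqrt{\lam d}$.
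\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
Let $\nu_k$ be the law of $y_k$, with $\eta$ as in \eqref{eq:eta}. Then $W_2^2(\nu_0,\pih)\le16n\lam d$, and for $T\ge1$,
\[\dkl(\nu_T\|\pih)\le\frac{8n^2\lam d}\eta(1+\alpha\eta)^{-2T}.\]
\end{lemma}
\begin{proof}
Let $x_1^*$ minimize $h_1$. Fact~\ref{fact:slc} gives $\E\norm{y_0-x_1^*}^2\le n\lam d$. By strong convexity, \eqref{eq:standing}, and Fact~\ref{fact:lc},
\[\E_\pi\norm{x-x_1^*}^2\le2n\lam\,\E_\pi h_1\le2n\lam\,\E_\pi V\le4n\lam d.\]
The first claim follows from Lemma~\ref{lem:bias} and the triangle inequality.

Now run a second chain $(y_k')$ started from $\pih$, with $(y_0,y_0')$ optimally coupled. Couple each pair of RGO calls optimally, and use the same Gaussian noise in Line 4. By the last part of Lemma~\ref{lem:S}, the averages $\bar x,\bar x'$ formed in iteration $k$ satisfy
\[\E\norm{y_k-y_k'}^2=\E\norm{\bar x-\bar x'}^2\le(1+\alpha\eta)^{-2}\,\E\norm{y_{k-1}-y_{k-1}'}^2.\]
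In the last iteration, joint convexity of the KL divergence gives $\dkl(\nu_T\|\pih)\le\frac n{2\eta}\E\norm{\bar x-\bar x'}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\Delta=\delta^2d/100$. We have $d/\min(\Delta,\Delta^2)=O(\delta^{-4})$ and $\log(n^2\lam/\eta)=O(\ell)$. By Lemma~\ref{lem:mix}, some $T=O(\ell/(\alpha\eta))$ therefore gives $\dkl(\nu_T\|\pih)\le\min(\Delta,\Delta^2)$. Fact~\ref{fact:slc} then gives $W_2(\nu_T,\pih)\le0.2\,\delta\sqrt{\lam d}$, and Pinsker's inequality gives $\tvd{\nu_T}\pih\le\Delta$. Adding the bounds of Lemma~\ref{lem:bias} proves both guarantees. The algorithm makes $nT+1$ calls.
\end{proof}

\section{Rules for restricted Gaussian oracles}\label{sec:apps}

\subsection{Scaling: proof of Theorem~\ref{thm:scale}}

\paragraph{Integer multiples.} Take $n=\beta$ and $g_1=\dots=g_n=g$. Then \eqref{eq:share} holds. Writing $h$ for the common value of the $h_i$, H\"older's inequality gives
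\[\int\prod_ie^{-h(x+w_i)}\,dx\le\int e^{-nh}.\]
So $\varphi$ is minimized at $0$, and the imbalance is zero. Proposition~\ref{prop:main} with $\omega=0$ proves the second statement of the theorem.

\paragraph{Real multiples.} Let $h=g+\frac1{2\beta\lam}\norm{\cdot-v}^2$, shifted so that $\min h=0$. Put $V=\beta h$, $U_t=\beta S_th$, and $\pih\propto e^{-U_\eta}$, where $\eta$ is given by \eqref{eq:eta} with $n=\beta$ and $\omega=0$. The hypotheses of Proposition~\ref{prop:shrink} hold with $n=\beta$. Jensen's inequality gives $e^{-U_\eta(y)}\le\E\,e^{-V(y+\sqrt\eta Z)}$, so \eqref{eq:Z} holds with $\omega=0$. The rest of the proof of Lemma~\ref{lem:bias} is unchanged, as is the proof of the first claim of Lemma~\ref{lem:mix}. Thus, with $\nu_0\propto e^{-h}$,
\[W_2(\pih,\pi)\le0.35\,\delta\sqrt{\lam d},\qquad W_2^2(\nu_0,\pih)\le16\beta\lam d.\]

We sample from $\pih$ by stochastic gradient Langevin steps, analyzed as in \cite{DMM19}. Write $U=U_\eta$. It is $\frac1{2\lam}$-strongly convex and $\Lambda$-smooth, with $\Lambda=\beta/\eta$. At a point $y$, one call to the RGO for $h$ on $(\eta,y)$ returns a point $x$, and $G=\beta(y-x)/\eta$ has mean $\nabla U(y)$. By Fact~\ref{fact:slc}, $\E\norm{G-\nabla U(y)}^2\le\varsigma^2:=\beta^2d/\eta$. With $a=\delta^2\eta/(100\beta^2)\le1/\Lambda$, the update is
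\[y'=y-aG,\qquad y^+=y'+\sqrt{2a}\,Z.\]
Let $y\sim\nu_k$ be optimally coupled with $z\sim\pih$. Strong convexity and smoothness give, respectively,
\begin{align*}
\E\norm{y'-z}^2&\le\left(1-\tfrac a{2\lam}\right)W_2^2(\nu_k,\pih)-2a\,\E[U(y)-U(z)]+a^2\,\E\norm{\nabla U(y)}^2+a^2\varsigma^2,\\
\E\,U(y^+)&\le\E\,U(y)-\tfrac a2\E\norm{\nabla U(y)}^2+\tfrac a2\varsigma^2+a\Lambda d.
\end{align*}
Add $2a$ times the second line to the first, and apply Fact~\ref{fact:heat} to the law of $y'$. The law $\nu_{k+1}$ of $y^+$ then satisfies
\[W_2^2(\nu_{k+1},\pih)+2a\,\dkl(\nu_{k+1}\|\pih)\le\left(1-\tfrac a{2\lam}\right)W_2^2(\nu_k,\pih)+2a^2(\varsigma^2+\Lambda d).\]
Since $\Lambda d\le\varsigma^2$, iterating gives
\[W_2^2(\nu_k,\pih)\le16\beta\lam d\,e^{-ak/(2\lam)}+0.08\,\delta^2\lam d.\]
This is at most $0.09\,\delta^2\lam d$ after $O(\lam\ell/a)=O(\kappa\beta^2\delta^{-6}\ell^2)$ steps. The triangle inequality completes the proof.\qed

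\subsection{Minimizing: proof of Corollary~\ref{cor:prox}}

Let $V$ be the potential of the query, and let $\beta=\lceil4/\delta^2\rceil$. The query $(\lam/\beta,v)$ to $\beta g$ has potential $\beta V$, whose minimizer is also $x^*$. By Lemma~\ref{lem:round}, its condition number is at most $\beta\kappa$ in general, and at most $1+\lam L$ if $g$ is $L$-smooth. Apply Theorem~\ref{thm:scale} to this query with accuracy parameter $1$, and call the output $\hat x$. By Fact~\ref{fact:slc},
\[\left(\E\norm{\hat x-x^*}^2\right)^{1/2}\le2\sqrt{\lam d/\beta}\le\delta\sqrt{\lam d}.\]
The cost is $O(\kappa\beta^3\log^2(e\beta\kappa))$ in general, and $O(\kappa\beta^2\log^2(e\beta\kappa))$ in the smooth case.\qed

\subsection{Adding: proof of Theorem~\ref{thm:sum}}

If every $g_i$ is symmetric about $v$, then $\varphi$ is even and convex, so the imbalance is zero. The general case follows from Proposition~\ref{prop:main} and the next lemma.

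\begin{lemma}
In the setting of Section~\ref{sec:frame}, the imbalance is at most $84^2\kappa d$.
\end{lemma}
\begin{proof}
Let $X_0$ be as in Definition~\ref{def:round}, with mean $m$, so that $\E V(X_0)\le2d$. Let $u=(u_1,\dots,u_n)$ have $\norm{u_i}\le\sigma/4$ for all $i$. The convex set $\{h_i<h_i(m+u_i)\}$ does not contain $m+u_i$, so it misses an open halfspace whose boundary passes through that point. By Fact~\ref{fact:lc}, $X_0$ lies in this halfspace with probability at least $\frac1e-\frac14\ge\frac1{10}$. As $h_i\ge0$, we obtain
\[\sum_ih_i(m+u_i)\le10\sum_i\E\,h_i(X_0)\le20d.\]
For $\tau\in(0,1)$, substitute $x=(1-\tau)x'+\tau m$ in the integral defining $\varphi(\tau u)$. Convexity gives $\sum_ih_i(x+\tau u_i)\le V(x')+20\tau d$, so
\[\varphi(\tau u)\le\varphi(0)+20\tau d+d\log\tfrac1{1-\tau}.\]
Hence $\varphi$ is finite near $0$ and has a subgradient $\theta$ there. Letting $\tau\to0$ gives $\ip\theta u\le21d$ for every such $u$. It follows that $\norm\theta\le\sum_i\norm{\theta_i}\le84d/\sigma$.
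\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Scaling and minimizing: proof of Theorem~\ref{thm:lower}}

One family of functions gives all three bounds. Let $d\ge2$ and $m=\lfloor d/2\rfloor$, and write $x=(z,u)$ with $z,u\in\R^m$. If $d$ is odd, there is one more coordinate on which our functions do not depend. Fix $K\in[1,m]$ and $b\ge1$, and set
\[\gamma=\frac1{2500},\qquad r=\frac1{20}\sqrt{\frac m{Kb}},\qquad A=\{x:\norm z\le2r\}.\]
Let $\psi(z)=\frac K2\norm z^2$ on $A$, and $\psi(z)=2Kr\norm z-2Kr^2$ outside $A$. Let $\chi(z)$ equal $1$ for $\norm z\le r$, equal $0$ for $\norm z\ge2r$, and equal $1-3s^2+2s^3$ for $s=\norm z/r-1\in[0,1]$. Then $\chi$ has a Lipschitz gradient, $\norm{\nabla\chi}\le2/r$, and $\norm{\nabla^2\chi}_{\mathrm{op}}\le6/r^2$ almost everywhere. For $\theta\in\{\pm1\}^m$, define
\[g_\theta(z,u)=\psi(z)+\tfrac12\norm u^2-\chi(z)w_\theta(u),\qquad w_\theta(u)=\frac\gamma b\sum_{i=1}^m\theta_i\sin(\sqrt b\,u_i).\]
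Let $x_\theta^*$ be the minimizer of $V_\theta=g_\theta+\frac12\norm\cdot^2$.

\begin{lemma}\label{lem:family}
The function $g_\theta$ is convex and $2K$-smooth, and $x_\theta^*=(0,\tau\theta/\sqrt b)$ for a constant $\tau\ge\gamma/3$. If $K=\kappa b$ with $\kappa\ge2$, then the query $(1,0)$ to $g_\theta$ has condition number at most $\kappa$.
\end{lemma}
\begin{proof}
We have $|w_\theta|\le\gamma m/b$, $\norm{\nabla w_\theta}\le\gamma\sqrt{m/b}$, and $\norm{\nabla^2w_\theta}_{\mathrm{op}}\le\gamma$. So, almost everywhere on $A$, the Hessian form of $\chi w_\theta$ in a direction $(\dot z,\dot u)$ is bounded in absolute value by
\[2400\gamma K\norm{\dot z}^2+80\gamma\sqrt K\norm{\dot z}\norm{\dot u}+\gamma\norm{\dot u}^2\le K\norm{\dot z}^2+\norm{\dot u}^2.\]
The right side is the Hessian form of $\psi(z)+\frac12\norm u^2$ on $A$. Outside $A$ we have $\chi=0$ and $0\preceq\nabla^2\psi\preceq K\id$. Since $\nabla g_\theta$ is Lipschitz, this proves convexity and $2K$-smoothness.

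The gradient of $V_\theta$ vanishes at $(0,\tau\theta/\sqrt b)$ when $2\tau=\gamma\cos\tau$, and this equation has a root in $[\gamma/3,\gamma/2]$. For the last claim take $X_0=x_\theta^*+\sigma Z$ with $\sigma^2=1/\kappa$. Using $\psi(z)\le2Kr\norm z$,
\[\E V_\theta(X_0)-\min V_\theta\le\sigma^2d+2Kr\sigma\sqrt m+\frac{2\gamma m}b\le\frac d2+\frac m{10}+2\gamma m\le d.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:info}
Let $\theta$ and $\theta'$ differ in one coordinate. For any query $(t,y)$, the output laws $P$ and $P'$ of the RGOs for $g_\theta$ and $g_{\theta'}$ satisfy $\dkl(P\|P')\le1/(1000Kb^2)$.
\end{lemma}
\begin{proof}
We have $P'\propto e^{-f}P$, where $f=\pm\frac{2\gamma}b\chi(z)\sin(\sqrt b\,u_i)$ for some $i$.

Suppose first that $t\le1/(Kb)$. Since $K\le m$,
\[\norm{\nabla f}^2\le\frac{4\gamma^2}b+\frac{16\gamma^2}{b^2r^2}\le\frac{6404\gamma^2}b.\]
As $P'$ is $t^{-1}$-strongly logconcave, Fact~\ref{fact:slc} gives $\dkl(P\|P')\le3202\gamma^2/(Kb^2)$, which suffices.

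Now suppose that $t>1/(Kb)$. Let $Q$ be the law obtained from $P$ by deleting the term $\chi w_\theta$, so that $P\le e^{2\gamma m}Q$. The $z$-marginal of $Q$ has a convex potential with smoothness $K+1/t\le2Kb$, so its density is at most $(Kb/\pi)^{m/2}$. A ball of radius $2r$ in $\R^m$ has volume at most $(8\pi er^2/m)^{m/2}$. Hence
\[P(A)\le e^{2\gamma m}(e/50)^{m/2}\le e^{-m}\le1/K.\]
Finally, $|f|\le2\gamma/b\le1$ and $f$ vanishes outside $A$, so
\[\dkl(P\|P')=\E_Pf+\log\E_Pe^{-f}\le\E_P[f+e^{-f}-1]\le\E_Pf^2\le\frac{4\gamma^2}{Kb^2}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:assouad}
Let $c_0=\gamma^2/200$. If an algorithm makes at most $Kb^2$ RGO calls and outputs $\hat x$, then $\E\norm{\hat x-x_\theta^*}^2>c_0d/b$ for some $\theta$.
\end{lemma}
\begin{proof}
We use Assouad's method. By Lemma~\ref{lem:info}, the chain rule for KL divergence, and Pinsker's inequality, flipping one sign of $\theta$ changes the law of $\hat x$ by at most $\frac12$ in total variation. So for uniformly random $\theta$ and each $i$, the $u_i$-coordinate of $\hat x$ fails to have sign $\theta_i$ with probability at least $\frac14$. Each failure contributes at least $\tau^2/b$ to the squared error. The average squared error is therefore at least $m\gamma^2/(36b)$, and $m\ge d/3$.
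\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\beta_0=4/c_0$ and $\delta_0=\sqrt{c_0}$.

For the first claim take $K=(\kappa-1)/2$ and $b=c_0\beta/4$. The query $(1/\beta,0)$ to $\beta g_\theta$ has potential $\beta V_\theta$. By Lemmas~\ref{lem:round} and~\ref{lem:family}, its condition number is at most $1+2K=\kappa$. If the law of $\hat x$ is within $W_2$ distance $\sqrt{d/\beta}$ of the target, then Fact~\ref{fact:slc} gives $\E\norm{\hat x-x_\theta^*}^2\le4d/\beta=c_0d/b$. Lemma~\ref{lem:assouad} forces more than $Kb^2=\Omega(\kappa\beta^2)$ calls.

For the other claims use the query $(1,0)$ and $b=c_0/\delta^2$, so that again more than $Kb^2$ calls are needed. For the second claim take $K=\kappa b$, which is at most $c_0d\le m$. For the third take $K=(\kappa-1)/2$. In each case Lemma~\ref{lem:family} shows that the instance is admissible.
\end{proof}

\subsection{Adding: proof of Theorem~\ref{thm:sumlower}}

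Let $d$ be large, $w=8\sqrt{\log d}$, and $N=\lfloor(d/(36w^2))^{1/3}\rfloor$. Let $e_1,\dots,e_N$ be uniformly random orthonormal vectors, and let $B$ be the centered ball of radius $\sqrt d$. For $1\le j<N$, call the constraint $\ip{e_j-e_{j+1}}x\le w$ \emph{link $j$}. Let $K_1$ be the set of points of $B$ satisfying the odd links. Let $K_2$ be the set of points of $B$ satisfying the even links and $\ip{e_1}x\ge2Nw$. Take $g_i$ to be the indicator of $K_i$, and consider the query $(1,0)$.

\paragraph{The instance is admissible.} Extend $(e_j)$ to an orthonormal basis. Let $X_0$ be uniform on the cube of side $1$ in this basis centered at $3Nw\sum_je_j$. The center has norm at most $\sqrt d/2$, so the cube lies in $K_1\cap K_2$. Its covariance is $\frac1{12}\id$, and the potential is at most $d/2$ on it. So the condition number is at most $12$, and \eqref{eq:share} holds.

\paragraph{Each call advances by one link.} Suppose an algorithm makes at most $N/8$ calls. By inserting dummy calls, we may assume that it makes $T\le N/4$ calls, and that call $t$ goes to the body containing link $t$. In the \emph{truncated execution}, call $t$ is answered by the RGO for this body with all links $j>t$ removed. By parity, the removed links involve only $e_{t+2},\dots,e_N$.

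The first $t$ answers of the truncated execution depend on the basis only through $e_1,\dots,e_{t+1}$. Given these vectors and answers, each $e_j$ with $j\ge t+2$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The $t$th answer $x_t$ lies in $B$, so
\[\Pr\left[|\ip{e_j}{x_t}|>w/2\right]\le2e^{-w^2/16}=2d^{-4}\qquad(j\ge t+2).\]
For $j\ge T+2$, the same bound holds for the projection $\hat x$ of the output onto $B$. With probability at least $1-2d^{-3}$, none of these events occurs. In that case every answer satisfies the removed links.

The true RGO can be run by repeating the truncated call until the answer satisfies the removed links. Under this coupling, the true and truncated executions agree on the event above.

\paragraph{The output is far from the target.} Every $x\in K_1\cap K_2$ has $\ip{e_j}x\ge Nw$ for all $j$. On the same event, $\ip{e_j}{\hat x}\le w/2$ for at least $N/2$ indices $j$. The squared distance from $\hat x$ to $K_1\cap K_2$ is then at least $N^3w^2/8\ge d/320$. Projecting onto $B$ does not increase this distance, so the same bound holds for the output itself. Hence, for some choice of $(e_j)$, the output law is at $W_2$ distance greater than $\sqrt d/30$ from $\pi$.\qed

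\appendix

\section{Structural results}\label{app}

We first show that a logconcave vector dominates a Gaussian of comparable width on smooth convex test functions, up to an exponentially small error. We then apply this at every dyadic scale to prove Proposition~\ref{prop:shrink}.

\begin{lemma}[Gaussian comparison]\label{lem:compare}
Let $X$ be a compactly supported logconcave random vector in $\R^d$ with mean $m$ and $\Cov(X)\succeq\sigma^2\id$. Let $F\ge0$ be convex and $\Lambda$-smooth. For every integer $q\ge1$,
\[\E\,F\Big(m+\frac\sigma{40\sqrt q}Z\Big)\le2\,\E F(X)+\Lambda\sigma^2d\,e^{-q}.\]
\end{lemma}

\begin{proof}
After translating and rescaling, we may assume $m=0$ and $\sigma=1$. Let $p$ be the density of $X$.

\emph{The localization process.} Let $p_t(x)\propto\exp(\ip{c_t}x-\frac12x^\top Q_tx)\,p(x)$, with mean $a_t$ and covariance $A_t\succ0$, where $c_0=0$, $Q_0=0$, and
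\[dc_t=C_t\,dB_t+C_t^2a_t\,dt,\qquad dQ_t=C_t^2\,dt,\qquad C_t=(\id+A_t)^{-1/2}.\]
This is the process of \cite{Eld13} with a different control matrix. As $p$ has compact support, the coefficients are smooth and bounded functions of $(c_t,Q_t)$, so the solution exists for all time. It\^o's formula gives $dp_t(x)=p_t(x)\ip{x-a_t}{C_t\,dB_t}$. Consequently $\E p_t=p$, and
\[da_t=A_tC_t\,dB_t,\qquad dA_t=\int(x-a_t)(x-a_t)^\top\ip{x-a_t}{C_t\,dB_t}\,p_t(x)\,dx-A_tC_t^2A_t\,dt.\]

\emph{Few eigenvalues become small.} We drop the subscript $t$. Let $Y=A^{-1/2}(x-a)$ for $x\sim p_t$, which is logconcave and isotropic. Let $R=A^{1/2}C$, so that $0\preceq R\preceq\id$, and let $H_k=\E_{p_t}[(RY)_kYY^\top]$. Then
\[dA=A^{1/2}\Big(\sum_kH_k\,dB_k-R^2\,dt\Big)A^{1/2}.\]
For a unit vector $e$, Fact~\ref{fact:third} gives
\[\sum_k\norm{H_ke}^2=\norm{\E_{p_t}[\ip YeYY^\top]\,R}_F^2\le8,\]
so $\sum_kH_k^2\preceq8\id$. The inverse $P=A^{-1}$ satisfies
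\[dP=P^{1/2}\Big(-\sum_kH_k\,dB_k+\Big(R^2+\sum_kH_k^2\Big)dt\Big)P^{1/2}.\]
The drift of $\tr P^q$ is therefore
\[q\tr\Big(P^q\Big(R^2+\sum_kH_k^2\Big)\Big)+\frac q2\sum_k\sum_{j=1}^{q-1}\tr\left(P^jH_kP^{q-j}H_k\right).\]
In an eigenbasis of $P$, the weighted AM--GM inequality shows that $\tr(P^jH_kP^{q-j}H_k)\le\tr(P^qH_k^2)$. So the drift is at most $(9q+4q(q-1))\tr P^q\le9q^2\tr P^q$. Thus $e^{-9q^2t}\tr P_t^q$ is a nonnegative local supermartingale. Since $P_0\preceq\id$, we get $\E\tr P_t^q\le d\,e^{9q^2t}$.

Let $T=1/(100q)$, and let $N_t$ be the number of eigenvalues of $A_t$ below $\frac13$. For $t\le T$,
\begin{equation}\label{eq:few}
\E N_t\le3^{-q}\,d\,e^{0.09q}\le d\,e^{-q}.
\end{equation}

\emph{Comparison with Brownian motion.} Let $\Gamma_t$ be obtained from $A_tC_t$ by raising every eigenvalue below $\frac14$ to $\frac14$, and let $M=\int_0^T\Gamma_t\,dB_t$. Since $s/\sqrt{1+s}\ge\frac14$ for $s\ge\frac13$, at most $N_t$ eigenvalues change, each by at most $\frac14$. By It\^o's isometry and \eqref{eq:few},
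\[\E\norm{M-a_T}^2\le\frac1{16}\int_0^T\E N_t\,dt\le d\,e^{-q}.\]
A nonnegative $\Lambda$-smooth function has $\norm{\nabla F}^2\le2\Lambda F$, and hence $F(x+y)\le2F(x)+\Lambda\norm y^2$. By Fact~\ref{fact:mart},
\[\E F(B_T/4)\le\E F(M)\le2\,\E F(a_T)+\Lambda d\,e^{-q}.\]
Jensen's inequality and $\E p_T=p$ give $\E F(a_T)\le\E F(X)$. Finally, $B_T/4$ has the law of $Z/(40\sqrt q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
Let $X_0$ be as in Definition~\ref{def:round}. It has a density and $\E V(X_0)\le2d$, so it lies in $\operatorname{int}\dom V$ almost surely. Condition it on a sufficiently large compact convex subset of $\operatorname{int}\dom V$. This gives a logconcave vector $X$ with $\Cov(X)\succeq\frac12\sigma^2\id$ and $\E V(X)\le3d$. Let $m=\E X$, so that $V(m)\le3d$.

For $j\ge0$ put
\[t_j=2^{-j}\eta,\qquad q_j=\Big\lceil\log\frac{n\sigma^2}{t_j}\Big\rceil,\qquad r_j=\frac\sigma{120\sqrt{q_j}},\qquad\eps_j=\frac{\sqrt{t_j}}{r_j}.\]
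Since $\log(n\sigma^2/\eta)\ge1$, we have $q_j\le(j+2)\log(n\sigma^2/\eta)$. Choosing $C_0=120\sum_{j\ge1}2^{-j/2}\sqrt{j+2}$ therefore gives $\sum_{j\ge1}\eps_j\le\eps\le\frac12$.

Let $G_j=\E\,U_{t_j}(m+r_jZ)$. For every $x$,
\[D_{1-\eps_j}x+\sqrt{t_j}\,Z=(1-\eps_j)x+\eps_j(m+r_jZ).\]
The second hypothesis and convexity of $U_{t_j}$ thus give, for $j\ge1$,
\begin{equation}\label{eq:step}
U_{t_{j-1}}(D_{1-\eps_j}x)\le(1-\eps_j)U_{t_j}(x)+\eps_jG_j.
\end{equation}

\emph{Bounding $G_j$.} Fix an integer $J$. For $0\le j\le J$, let
\[s_j=\prod_{j<k\le J}(1-\eps_k)\ge\tfrac12,\qquad b_j=\E\,U_{t_j}(D_{s_j}X).\]
By the third hypothesis, $b_J\le4d$ when $J$ is large. The vector $D_{s_j}X$ has mean $m$ and covariance at least $\frac18\sigma^2\id\succeq(\sigma/3)^2\id$. Applying Lemma~\ref{lem:compare} to it with $F=U_{t_j}$ and $q=q_j$ gives
\[G_j\le2b_j+\frac n{t_j}\cdot\frac{\sigma^2}9\,d\,e^{-q_j}\le2b_j+d.\]
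Now take expectations in \eqref{eq:step} at $x=D_{s_j}X$. We obtain
\[b_{j-1}+d\le(1+\eps_j)(b_j+d).\]
Hence $b_j+d\le5e^{1/2}d$ for all $j\le J$, and so $G_j\le17d$. As $G_j$ does not depend on $J$, this bound holds for every $j\ge1$.

\emph{Conclusion.} Fix $x\in\operatorname{int}\dom V$. Iterating \eqref{eq:step} from $j=J$ down to $j=1$, and using $U_t\ge0$, gives
\[U_\eta(D_{s_0}x)\le U_{t_J}(x)+17\eps d.\]
As $J\to\infty$, $s_0$ converges to $s=\prod_{k\ge1}(1-\eps_k)\ge1-\eps$. Continuity of $U_\eta$ and the third hypothesis give $U_\eta(D_sx)\le V(x)+17\eps d$. Convexity gives the remaining inequality:
\[V(D_sx)\le sV(x)+(1-s)V(m)\le V(x)+3\eps d.\qedhere\]
\end{proof}

\end{document}
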